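# The Exact Impact of Network Depth on Differentially Private Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Wang, Sun and Shen observed that ResNet50 falls behind ResNet18 once both are trained with differential privacy (DP). They studied this effect through a linear classifier in a Gaussian model. We analyze deep networks themselves in that model. For sufficiently wide fully connected and residual networks, we determine the exact limit of the smallest test error of DP-SGD. The minimum ranges over all losses, clipping rules, batch sizes, numbers of steps and layerwise learning rate schedules. The network performs like a linear classifier in dimension $p/S$, where $p$ is the input dimension and $S$ depends only on the architecture. In the depth $L$, the factor $1/S$ is bounded, linear or exponential, according to whether the activation is ordered, critical or chaotic. In particular, a ReLU network of depth $L$ needs $\Theta(L)$ times as many private samples as a linear classifier, however it is tuned. Without noise, the same samples give vanishing error at every depth.

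## 1. Introduction

Neural classifiers are often trained on confidential records. The standard safeguard is DP-SGD [1], which clips the gradient of each example and adds Gaussian noise to the sum.

This noise changes which architecture works best. Shen, Wang, Sun and Shen [20] report median accuracies on CIFAR-10 of 84.5% for a private ResNet18 and 77.0% for a private ResNet50, although the two are level without privacy. To explain the gap, they bound the error of linear discriminant analysis on Gaussian data with perturbed inputs, letting the input dimension stand for the model size.

The two ResNets, however, receive the same inputs. Moreover, careful tuning improves large private models considerably [8], so the gap might be an accident of the hyperparameters. This leaves a basic question:

> *Does depth itself lower the accuracy of DP-SGD, however the algorithm is tuned, and by how much?*

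We answer it for wide networks in the Gaussian model.

### 1.1 Our Contributions

- **Exact error.** With $n$ samples, class means $\pm\mu\in\mathbb R^p$ and privacy parameter $\nu$, the smallest error of DP-SGD is asymptotically $\Phi(-S\nu n\|\mu\|^2/p)$. We give a variational formula for $S$ (Theorem 6). The lower bound allows every layer to be trained, for any number of steps.
- **Depth law.** Depending on one moment of the activation, $S$ is $\Theta(1)$, $\Theta(1/L)$ or $e^{-\Theta(L)}$ (Theorem 7). ReLU belongs to the middle case, with or without skip connections of fixed strength. For mean-zero activations, $S$ has a closed form (Theorem 8).
- **Layer selection.** An algorithm that trains one layer at a time approaches the optimum. In a deep ReLU network, one step on a middle layer is optimal up to a constant. Training only the last layer loses another factor of $L$.

### 1.2 Related Works

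**Model Size Under DP:** Private convex optimization has a worst-case cost that grows with dimension [4]. Generalized linear models [21] and random feature models [5] can avoid this cost. Exact high-dimensional error formulas are known for private regression [11]. Experiments have favored both small models [22] and large ones [8]. The closest work is [20], whose theorem is an upper bound on the error of one linear classifier.

**Private Training of Neural Networks:** The analyses in [9, 24, 26] concern two-layer networks. Wang, Bu and Zhang [25] derive scaling rules for width and batch size. They leave depth open and name the accumulation of noise across layers as the obstacle. We know of no earlier lower bound in the depth that holds for all tunings of DP-SGD.

**Wide Networks:** We use the neural tangent kernel [14] and dual activations [7]. Lemma 9 adapts the perturbation and conditioning arguments of [2, 3] to two networks with correlated weights. The adaptation is needed because privacy noise moves the weights far from their initial values. The ordered and chaotic phases come from [17, 19], and the convergence rates of iterated kernels are studied in [13, 15]. Our contribution is to derive the optimal private error from these objects.

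### 1.3 Outline of The Paper

Section 2 defines the data, the networks and the algorithms. Section 3 states the results, and Section 4 evaluates the formula on examples. All proofs are in the appendix.

## 2. Basic Definitions

We write $\Phi$ for the standard normal distribution function and $Z$ for a standard normal variable. Norms are Euclidean or Frobenius unless marked otherwise.

**Definition 1** (Gaussian DP [10]). An algorithm is $\nu$-GDP if, for every $\varepsilon\ge0$, it is $(\varepsilon,\delta)$-DP with
$$\delta=\Phi(-\varepsilon/\nu+\nu/2)-e^\varepsilon\Phi(-\varepsilon/\nu-\nu/2).$$
Two datasets are neighbors if one record is replaced by a null record, which contributes no gradient.

**Definition 2** (Gaussian Model [18]). The label $y$ is uniform on $\{\pm1\}$, and $x=y\mu+z$ with independent $z\sim\mathcal N(0,I_p)$. The training set consists of $n$ independent examples. Put $\Delta=\|\mu\|$ and $\hat x=x/\|x\|$.

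The activation has the form $\phi=\phi_0+c_0\,\mathrm{ReLU}$, where $c_0\in\mathbb R$ and $\phi_0'$ is bounded and Lipschitz. We assume that $\phi$ is not affine, that $\mathbf E\phi(Z)^2=1$, and that $\mathbf E\phi'(Z)\ne0$. After rescaling, this covers ReLU, leaky ReLU, tanh, GELU and softplus. We set $\mathrm{ReLU}'(0)=0$.

For standard normals $Z,Z'$ with correlation $\rho$, let $\kappa(\rho)=\mathbf E\phi(Z)\phi(Z')$. This is a power series with nonnegative coefficients, and $\kappa'(\rho)=\mathbf E\phi'(Z)\phi'(Z')$ [7]. Put
$$a=\kappa'(0)=(\mathbf E\phi'(Z))^2\in(0,1),\qquad \chi=\kappa'(1)=\mathbf E\phi'(Z)^2 .$$

**Definition 3** (Network). A network of depth $L\geq1$ and width $m$ has weights $W_0\in\mathbb R^{m\times p}$, $W_1,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{1\times m}$. It computes
$$h_0=W_0\hat x,\qquad h_\ell=\sqrt{1-\alpha_\ell}\,h_{\ell-1}+\sqrt{\alpha_\ell/m}\;W_\ell\,\phi(h_{\ell-1})\quad(1\le\ell<L),$$
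$$F(W;x)=W_L\,\phi(h_{L-1})/\sqrt m .$$
The branch strengths $\alpha_\ell\in(0,1]$ are fixed, and we set $\alpha_0=\alpha_L=1$. The network is *plain* if every $\alpha_\ell=1$.

The classifier is $\operatorname{sign}(F(W;x)+b)$. Its *classification error* is the probability of misclassifying a new example, averaged over training.

**Definition 4** (DP-SGD). A *run* fixes a number of steps $T$, sampling rates $\pi_t\in[1/n,1]$, noise multipliers $\sigma_t>0$ and real coefficients $c_\ell^{t,s}$. Let $\xi_0,\dots,\xi_T$ be independent standard Gaussian vectors, and put $Y_0=\xi_0$ and $\sigma_0=1$.

At step $t$, each example joins the batch $B_t$ independently with probability $\pi_t$. The run releases
$$Y_t=\sum_{i\in B_t}g_{t,i}+\sigma_t\xi_t .$$
Here $\|g_{t,i}\|\le1$, and the block of $g_{t,i}$ in layer $\ell$ is any scalar multiple of $\nabla_\ell F(W^{t-1};x_i)$. The weights are
$$W_\ell^t=\sum_{s=0}^tc_\ell^{t,s}\,Y_{s,\ell},\qquad\text{where}\quad\sum_{s=0}^t(c_\ell^{t,s}\sigma_s)^2=1. \tag{1}$$
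The output bias $b$ is any function of the releases. The run has *budget at most $\nu$* if
$$\sum_{t=1}^T\log\!\Big(1+\pi_t^2\big(e^{1/\sigma_t^2}-1\big)\Big)\le\nu^2. \tag{2}$$

The free scalars allow any loss and either global or layerwise clipping. The linear rule (1) allows layerwise learning rate schedules, frozen layers, momentum, weight decay and iterate averaging.

The second condition in (1) is a weight normalization. It divides each layer by the standard deviation that its entries receive from the initialization and the noise. In a plain ReLU network this only rescales $F$, so **the results also cover the ordinary, unnormalized plain ReLU network, at every scale of Gaussian initialization.**

The left side of (2) is the order-2 Rényi divergence in the usual accountant [16]. Hence (2) is necessary for that accountant's dominating pair to be $\nu$-GDP. For small sampling rates it agrees to first order with the GDP accountant of [6]. For full batches it reads $\sum_t\sigma_t^{-2}\le\nu^2$. This gives $\nu$-GDP whenever each $g_{t,i}$ depends only on example $i$ and earlier releases [10].

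**Definition 5** (Private Efficiency). For $q\in[-1,1]^{L+1}$ and $\rho\in[-1,1]$, let
$$\rho_0=q_0\rho,\qquad \rho_\ell=(1-\alpha_\ell)\rho_{\ell-1}+\alpha_\ell q_\ell\,\kappa(\rho_{\ell-1}),\qquad K(q;\rho)=\rho_L. \tag{3}$$
With $\mathbf 1=(1,\dots,1)$, define
$$\Theta_\ell=\frac{\partial K}{\partial q_\ell},\qquad A_\ell(q)=\frac{\partial\Theta_\ell}{\partial\rho}(q;0),\qquad N_\ell=\Theta_\ell(\mathbf 1;1),\qquad V=1-K(\mathbf 1;0).$$
A *chain* is a finite sequence $0\le q^0\le\dots\le q^T=\mathbf 1$, ordered coordinatewise. The *private efficiency* of the architecture is $S=\Gamma/\sqrt V$, where
$$\Gamma^2=\sup_{\text{chains}}\ \sum_{t=1}^T\sum_{\ell=0}^L\Big((q_\ell^t)^2-(q_\ell^{t-1})^2\Big)\frac{A_\ell(q^{t-1})^2}{N_\ell}. \tag{4}$$

The function $K(q;\rho)$ is the limiting output covariance of two random networks whose inputs have correlation $\rho$ and whose weights in layer $\ell$ have correlation $q_\ell$. In a chain, $(q_\ell^t)^2$ is the share of the final noise variance of layer $\ell$ that is already present after step $t$.

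## 3. Theoretical Results

We first give the exact error for a fixed architecture. We then determine its dependence on depth and describe an optimal algorithm.

### 3.1 Impact of the Architecture Under DP

**Assumption 1.** The activation, the depth, the branch strengths and $\nu>0$ are fixed. As $p\to\infty$,
$$\Delta\to\infty,\qquad \Delta^2/p\to0,\qquad n\Delta^2/p\to\lambda\in(0,\infty),\qquad m\ge n^{13}.$$

Thus $n\to\infty$ and $n=o(p)$, a high-dimension, low-sample-size regime as in [20]. The exponent 13 has not been optimized.

**Theorem 6.** *Under Assumption 1, let $\mathcal E^*$ be the infimum of the classification error over all runs with budget at most $\nu$. Then*
$$\mathcal E^*\longrightarrow\Phi(-S\nu\lambda). \tag{5}$$
*Algorithm 1 comes arbitrarily close to this limit. It is $\nu$-GDP and does not know $\mu$. If the gradient noise is removed, the infimum of the error tends to $0$ for every architecture.*

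**Remark 1.** Consider the private linear classifier $w=\sum_iy_i\hat x_i+\xi/\nu$, with $\xi$ standard Gaussian. Its margin $y\langle w,\hat x\rangle$ converges in law to $\lambda+Z/\nu$, so its error tends to $\Phi(-\nu\lambda)$. By (5), the best tuned network has the error of this linear classifier in dimension $p/S$. This makes the analogy of [20] between model size and dimension exact.

**Remark 2.** The proof shows that the trained output on a test point has three parts. These are a constant, a shift $yM$ with $|M|\le\Gamma\nu\lambda+o_P(1)$, and the output of an untrained network built from the initialization and the noise. The last part has variance $V$ across test points. No loss function can cancel it, even one chosen with knowledge of $\mu$.

### 3.2 Impact of Depth Under DP

**Theorem 7.** *Fix $\phi$ and $\alpha\in(0,1]$, and let $\alpha_1=\dots=\alpha_{L-1}=\alpha$. As $L\to\infty$,*
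$$S=\begin{cases}\Theta(1)&\text{if }\chi<1\quad\text{(ordered)},\\ \Theta(1/L)&\text{if }\chi=1\quad\text{(critical)},\\ e^{-\Theta(L)}&\text{if }\chi>1\quad\text{(chaotic)}.\end{cases}$$
*The constants depend only on $\phi$ and $\alpha$.*

**Remark 3.** ReLU and leaky ReLU have $\chi=1$. To reach a fixed error below $1/2$, such a network needs
$$n=\Theta\!\left(\frac{L\,p}{\nu\,\|\mu\|^2}\right)$$
samples. For fixed $\nu$ and $\lambda$, its limiting error is $\frac12-\Theta(1/L)$. Its noiseless error tends to zero at every depth.

The next theorem allows unequal branch strengths.

**Theorem 8.** *For every architecture,*
$$S\ \ge\ \prod_{\ell=1}^L\big(1-(1-a)\alpha_\ell\big)\ \ge\ a^{\alpha_1+\dots+\alpha_L}. \tag{6}$$
*If $\mathbf E\phi(Z)=0$, the first inequality is an equality.*

**Example 1.** For a plain network with a mean-zero activation, such as rescaled tanh, $S=a^L$. Each added layer multiplies the required sample size by exactly $1/a$.

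**Remark 4.** Two changes of architecture remove the depth penalty.

- Taking $\alpha_\ell=1/L$ for $1\le\ell<L$, a scaling known to stabilize residual networks [12], gives $S\ge a^2$.
- Adding a positive constant to the ReLU and rescaling gives $\chi<1$.

In the second case $V$ is exponentially small in $L$, so convergence to (5) may be slow for deep networks.

### 3.3 DP Layer Selection Algorithm

Each $A_\ell$ is nondecreasing in every coordinate on $[0,1]^{L+1}$. Splitting a step of a chain into steps that raise one coordinate each therefore cannot lower the sum in (4). By continuity, we may also require every entry of $q^0$ to be positive without changing the supremum.

For such a chain, let $\ell_t$ be the coordinate raised at step $t$. Let $J_t^2>0$ be the corresponding term of (4), and put $\Gamma_0^2=\sum_tJ_t^2$.

> **Algorithm 1: DP Layer Selection**
>
> **Input:** the training set, a chain as above, and $\nu'\in(0,\nu)$.
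>
> 1. Initialize each layer $\theta_\ell$ with independent $\mathcal N(0,(q_\ell^0)^2)$ entries.
> 2. For $t=1,\dots,T$, put $\ell=\ell_t$, $\sigma_t=\Gamma_0/(\nu'J_t)$ and $W_k=\theta_k/q_k^{t-1}$ for all $k$. With the convention $0/0=0$, update
> $$\theta_\ell\leftarrow\theta_\ell+\sqrt{(q_\ell^t)^2-(q_\ell^{t-1})^2}\left(\frac1{\sigma_t}\sum_{i=1}^n\frac{y_i\nabla_\ell F(W;x_i)}{\|\nabla_\ell F(W;x_i)\|}+\xi_{t,\ell}\right).$$
> 3. Clip each $F(\theta;x_i)$ to $[-n^{3/4},n^{3/4}]$. Let $b$ be the negative of their average, plus $n^{-1/8}Z$.
>
> **Output:** $\operatorname{sign}(F(\theta;\cdot)+b)$.

Step 3 is one further clipped gradient step, on $b$ alone, with noise multiplier $n^{1/8}$. The squared budget is $\nu'^2+n^{-1/4}$, which is at most $\nu^2$ for large $n$.

**Remark 5.** For ReLU, the proof of Theorem 7 obtains efficiency $\Theta(1/L)$ from a single step on layer $\lfloor L/2\rfloor$. Chains that raise only the last coordinate give $\Theta(1/L^2)$. For mean-zero activations, training only the last layer is exactly optimal.

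## 4. Numerical Examples

Table 1 evaluates (5) and (6) for the ReLU shifted to mean zero, for which $a=\pi/(2\pi-2)$. The choice $\alpha_\ell=1/(\ell+1)$ describes a residual network that adds branches of equal variance and rescales their sum. The entries are values of the limiting formula. No networks were trained.

| Branch strength | $S$, $L=18$ | $S$, $L=50$ | Accuracy, $L=18$ | Accuracy, $L=50$ |
|---|---|---|---|---|
| $1$ (plain) | $3.8\times10^{-3}$ | $1.9\times10^{-7}$ | 50.5% | 50.0% |
| $1/(\ell+1)$ | 0.369 | 0.282 | 86.6% | 80.1% |
| $1/L$ | 0.569 | 0.564 | 95.6% | 95.5% |

*Table 1. Best private accuracy for $\nu\lambda=3$. The limiting noiseless accuracy is 100% in every case.*

The second row has the qualitative pattern reported in [20]. In the third row, weaker branches nearly close the gap.

## 5. Conclusions

For wide networks in the Gaussian model, the best accuracy of DP-SGD is determined by one constant of the architecture. For ReLU networks the resulting sample cost grows linearly with depth, and no tuning removes it.

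The theorems take the high-dimensional limit before the depth grows. They concern networks without hidden biases and optimizers that are linear in the noisy gradients. Narrow networks, convolutional layers and optimizers such as Adam remain to be analyzed.

## A. Appendix

In A.1–A.4, constants may depend on $\phi$, $L$, the $\alpha_\ell$, $\nu$ and $\lambda$. Until a particular algorithm is fixed, they do not depend on the run.

### A.1 Preliminary Facts

**The kernel.** By (3), $K$ is a power series in $(q,\rho)$ with nonnegative coefficients. So are $\Theta_\ell$ and $A_\ell$. The coefficient of $\rho q_0\cdots q_L$ in $K$ is positive, which gives $V>0$ and $A_\ell(q)>0$ for positive $q$. The chain rule gives
$$\Theta_\ell(q;\rho)=\alpha_\ell\,\kappa(\rho_{\ell-1})\prod_{k>\ell}\big(1-\alpha_k+\alpha_kq_k\kappa'(\rho_{k-1})\big), \tag{7}$$
where $\kappa(\rho_{-1})$ means $\rho$. In particular $0<N_\ell<\infty$. Since the coefficients of $\Theta_\ell$ sum to $N_\ell$,
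$$|A_\ell(q)|\le A_\ell(|q|)\le N_\ell,\qquad |\Theta_\ell(q;\rho)-\Theta_\ell(q;0)-A_\ell(q)\rho|\le N_\ell\rho^2. \tag{8}$$

**The budget.** For $v\ge0$, concavity gives $\log(1+\pi_t^2(e^v-1))\ge\pi_t^2v$. Also $e^v-1\ge v^2/2$. Hence (2) implies
$$\sum_t\pi_t^2/\sigma_t^2\le\nu^2,\qquad \max_t\pi_t/\sigma_t^2\le C. \tag{9}$$

**The data.** Let $u=y\hat x$, which is independent of $y$, and let $\bar u=\mathbf Eu$. The law of $u$ is invariant under orthogonal maps fixing $\mu$. Its components orthogonal to $\mu$ therefore have mean zero and variance at most $1/(p-1)$.

The component along $\mu$ has the form $(\Delta+Z)/\|x\|$. Since $\sqrt{p+\Delta^2}/\|x\|=1+O(p^{-1/2})$ in $L^4$, this component equals $\Delta/\sqrt{p+\Delta^2}+O(p^{-1/2})$ in $L^2$. For an independent copy $u'$, it follows that
$$n\|\bar u\|^2\to\lambda,\qquad \operatorname{Cov}(u)\preceq\frac Cp I,\qquad n\,\mathbf E\langle u,u'\rangle^2\le Cn\Big(\frac{\Delta^4}{p^2}+\frac1p\Big)\to0. \tag{10}$$

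### A.2 Two Correlated Wide Networks

**Lemma 9.** *Let $U,U'$ be standard Gaussian weights. Suppose that the pairs of corresponding entries are independent Gaussian pairs, with correlation $q_\ell$ in layer $\ell$. Fix inputs $x,x'$ and put $\rho=\langle\hat x,\hat x'\rangle$. With probability at least $1-Cm^{-1/6}$,*
$$\big|\langle\nabla_\ell F(U;x),\nabla_\ell F(U';x')\rangle-\Theta_\ell(q;\rho)\big|\le Cm^{-1/9}\quad\text{for all }\ell, \tag{11}$$
$$\sup_{\|D\|\le m^{1/8}}\|\nabla F(U+D;x)-\nabla F(U;x)\|\le Cm^{-1/9}. \tag{12}$$
*The constant does not depend on $p,q,x,x'$.*

**Proof.** We may assume that $m$ is large. Put $\psi_{-1}=\hat x$ and $\psi_\ell=\phi(h_\ell)/\sqrt m$. Primes on vectors and matrices refer to the second network.

*Forward pass.* Given the earlier layers, the rows of $(U_\ell\psi_{\ell-1},U'_\ell\psi'_{\ell-1})$ are independent centered Gaussian pairs. Their covariance $\Sigma_\ell$ has diagonal entries $\|\psi_{\ell-1}\|^2,\|\psi'_{\ell-1}\|^2$ and off-diagonal entry $q_\ell\langle\psi_{\ell-1},\psi'_{\ell-1}\rangle$.

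Write these rows as $\Sigma_\ell^{1/2}\zeta_{\ell,j}$, enlarging the probability space if $\Sigma_\ell$ is singular. The vectors $\zeta_j=(\zeta_{0,j},\dots,\zeta_{L-1,j})$ are independent standard Gaussians in $\mathbb R^{2L}$. For random $2\times2L$ matrices $Q_\ell$ that do not depend on $j$, we have
$$(h_{\ell,j},h'_{\ell,j})^\top=Q_\ell\zeta_j,\qquad Q_\ell Q_\ell^\top=(1-\alpha_\ell)Q_{\ell-1}Q_{\ell-1}^\top+\alpha_\ell\Sigma_\ell .$$

Let $\tau(v,w)$ be one of the five functions
$$\phi(v)^2,\quad\phi(w)^2,\quad\phi(v)\phi(w),\quad\phi'(v)\phi'(w),\quad 1\{|v|\le m^{-1/4}\}.$$
We use the following consequence of [23, Theorem 2.14.1]. Suppose a function class has a square-integrable envelope and polynomial $L^2$ covering numbers relative to that envelope, uniformly over probability measures. Then the expected supremum of the deviations of its $m$-sample means is $O(m^{-1/2})$.

The classes $\{\zeta\mapsto\tau(Q\zeta):\|Q\|\le2\}$ qualify. They are built by finitely many sums and products from halfspace indicators and from classes that are Lipschitz in $Q$ with constant $C\|\zeta\|$. By Markov's inequality, with probability $1-O(m^{-1/6})$,
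$$\sup_{\|Q\|\le2}\Big|\frac1m\sum_j\tau(Q\zeta_j)-\mathbf E\tau(Q\zeta)\Big|\le m^{-1/3}$$
for all five functions.

Suppose the diagonal of $QQ^\top$ lies in $[1/2,2]$. The first three expectations are then Lipschitz in $QQ^\top$. Indeed, they are Lipschitz in the two standard deviations, and Gaussian integration by parts bounds the derivative in the correlation. The fourth is Lipschitz in the standard deviations and in the arccosine of the correlation, so it is $\frac12$-Hölder in $QQ^\top$.

Induction on $\ell$ now shows that $Q_\ell Q_\ell^\top$ has diagonal entries $1+O(m^{-1/3})$ and off-diagonal entry $\rho_\ell+O(m^{-1/3})$. It also gives $\|\psi_\ell\|^2,\|\psi'_\ell\|^2=1+O(m^{-1/3})$ and
$$\langle\psi_\ell,\psi'_\ell\rangle=\kappa(\rho_\ell)+O(m^{-1/3}),\qquad \frac1m\sum_j\phi'(h_{\ell,j})\phi'(h'_{\ell,j})=\kappa'(\rho_\ell)+O(m^{-1/6}), \tag{13}$$
$$\#\{j:|h_{\ell,j}|\le m^{-1/4}\}=O(m^{3/4}). \tag{14}$$

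*Backward pass.* Let $e_\ell=\partial F/\partial h_\ell$ for $\ell<L$, and let $e_L=1$. Then
$$\nabla_\ell F=\sqrt{\alpha_\ell}\,e_\ell\psi_{\ell-1}^\top,\qquad e_{\ell-1}=\sqrt{1-\alpha_\ell}\,e_\ell+\sqrt{\alpha_\ell}\,\phi'(h_{\ell-1})\odot v_\ell,\qquad v_\ell=\frac{U_\ell^\top e_\ell}{\sqrt m}. \tag{15}$$

Fix $1\le\ell<L$. Let $P$ project onto the span of $\psi_{\ell-1}$ and $\psi'_{\ell-1}$. Take an independent copy $(U^*,U^{*\prime})$ of $(U_\ell,U'_\ell)$, and put $\bar U=U_\ell(I-P)+U^*P$. Define $\bar U'$ in the same way.

The pair $(\bar U,\bar U')$ has the law of $(U_\ell,U'_\ell)$. It is independent of the other layers together with $(U_\ell P,U'_\ell P)$. It is therefore independent of both forward passes and of $e_\ell,e'_\ell$. We have
$$v_\ell=\frac{\bar U^\top e_\ell}{\sqrt m}+\frac{P(U_\ell-U^*)^\top e_\ell}{\sqrt m}. \tag{16}$$

Outside an exponentially unlikely event, all these square matrices have operator norm at most $3\sqrt m$. The second term of (16) is then $EU_L^\top/\sqrt m$, where the matrix $E$ has rank at most 2, has bounded operator norm, and is independent of $U_L$. Its conditional second moment is $O(1/m)$. So its norm is at most $m^{-1/3}$ with probability $1-O(m^{-1/3})$.

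Condition on the forward passes and on $e_\ell,e'_\ell$. The first terms of (16) for the two networks form independent centered Gaussian pairs across coordinates. The variances are $\|e_\ell\|^2/m$ and $\|e'_\ell\|^2/m$, and the covariance is $q_\ell\langle e_\ell,e'_\ell\rangle/m$. For $\ell=L$ the same description holds with no second term.

The norms of $e_\ell,e'_\ell$ are bounded outside an exponentially unlikely event. Thus Chebyshev's inequality and (13) give, with probability $1-O(m^{-1/6})$,
$$\langle e_{\ell-1},e'_{\ell-1}\rangle=\big(1-\alpha_\ell+\alpha_\ell q_\ell\kappa'(\rho_{\ell-1})\big)\langle e_\ell,e'_\ell\rangle+O(m^{-1/6}).$$
Together with (7), (13) and (15), this proves (11). With the same probability, every coordinate of the first term of (16) is $O(\sqrt{\log m/m})$.

*Perturbation.* Let $\|D\|\le m^{1/8}$, and mark quantities at $U+D$ with a tilde. The operator norm bounds and a forward induction give $\|\tilde h_\ell-h_\ell\|=O(m^{1/8})$.

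A coordinate can cross zero only if it is counted in (14) or moves by at least $m^{-1/4}$. There are $O(m^{3/4})$ such coordinates, so $\|\phi'(\tilde h_\ell)-\phi'(h_\ell)\|=O(m^{3/8})$. Using both parts of (16),
$$\big\|(\phi'(\tilde h_{\ell-1})-\phi'(h_{\ell-1}))\odot v_\ell\big\|=O\big(m^{-1/8}\sqrt{\log m}+m^{-1/3}\big).$$
Also $\|\tilde v_\ell-v_\ell\|\le C\|\tilde e_\ell-e_\ell\|+Cm^{-3/8}$. A backward induction in (15) gives $\|\tilde e_\ell-e_\ell\|=O(m^{-1/9})$, uniformly in $D$. Since $\|\tilde\psi_\ell-\psi_\ell\|=O(m^{-3/8})$, this proves (12). ∎

### A.3 The Trained Network

Fix any sequence of runs satisfying (2). Split the weights as $W^t=U^t+D^t$, where
$$U^t_\ell=\sum_{s\le t}c_\ell^{t,s}\sigma_s\xi_{s,\ell}.$$
Each $U^t$ is standard Gaussian and independent of the data and the batches. Write $U=U^T$, and let $\tilde q_\ell^{\,t}$ be the correlation between corresponding entries of $U_\ell^t$ and $U_\ell$.

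Write the $\ell$-th block of $g_{t,i}$ as $\omega_{t,i,\ell}$ times the normalized gradient, so that $\sum_\ell\omega_{t,i,\ell}^2\le1$. Define
$$H(x)=\sum_{t=1}^T\sum_{i\in B_t}\sum_\ell c_\ell^{T,t}\,\omega_{t,i,\ell}\,\frac{\Theta_\ell(\tilde q^{\,t-1};\langle\hat x,\hat x_i\rangle)}{\sqrt{N_\ell}}. \tag{17}$$
Let $H_0$ be the same sum with every $\langle\hat x,\hat x_i\rangle$ replaced by $0$. Finally, put
$$\beta_i=\sum_{t:\,i\in B_t}\sum_\ell c_\ell^{T,t}\,\omega_{t,i,\ell}\frac{A_\ell(\tilde q^{\,t-1})}{\sqrt{N_\ell}},\qquad M=\|\bar u\|^2\sum_i\beta_iy_i .$$

**Lemma 10.** *Under Assumption 1, the following hold.*

1. *$F(W^T;x)=F(U;x)+H(x)+o_P(1)$, uniformly over the training inputs and any fixed number of test inputs.*
2. *$|M|\le\Gamma\nu\lambda+o_P(1)$.*
3. *For a test example, $H(x)=H_0+yM+o_P(1)$.*

**Proof.** *Part 1.* Let $R^2=\sum_t|B_t|^2/\sigma_t^2$. By (9) and $n\pi_t\ge1$, we have $\mathbf ER^2\le2n^2\nu^2$. Cauchy–Schwarz and (1) give
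$$\max_t\|D^t\|\le R,\qquad \sum_{t,\ell}|c_\ell^{T,t}|\,|B_t|\le(L+1)R. \tag{18}$$

With probability tending to one, $R\le m^{1/8}$ and Lemma 9 holds for $(U,x)$ paired with itself, for all the $O(n)$ inputs $x$ under consideration. Work on this event. The chain rule holds almost everywhere on the segment from $U$ to $W^T$. Integrating (12) along it gives
$$F(W^T;x)=F(U;x)+\langle\nabla F(U;x),D^T\rangle+O(Rm^{-1/9}).$$

Expand $D^T$ as a sum over $(t,i,\ell)$. The result is (17), with $\Theta_\ell/\sqrt{N_\ell}$ replaced by the inner product of $\nabla_\ell F(U;x)$ with the normalized gradient $\nabla_\ell F(W^{t-1};x_i)$.

Call $(t,i)$ *good for $x$* if Lemma 9 holds for $(U^{t-1},x_i)$ paired with itself and paired with $(U,x)$. For a good pair, the replacement changes the factor by $O(m^{-1/9})$. For any other pair, it changes the factor by $O(1)$.

Given the data and the batches, each pair fails to be good with probability $O(m^{-1/6})$. By (18), the total contribution of these failures, summed over all $x$, is $O_P(nRm^{-1/6})$. This and $Rm^{-1/9}$ both vanish, since $R=O_P(n)$ and $m\ge n^{13}$. No union bound over $t$ is used, so $T$ is unrestricted.

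*Part 2.* Define a chain by $(q_\ell^t)^2=\sum_{s\le t}(c_\ell^{T,s}\sigma_s)^2$. By Cauchy–Schwarz and (1),
$$|\tilde q_\ell^{\,t}|=\Big|\sum_{s\le t}c_\ell^{t,s}c_\ell^{T,s}\sigma_s^2\Big|\le q_\ell^t .$$
Put
$$G_t^2=\sum_\ell(c_\ell^{T,t})^2A_\ell(q^{t-1})^2/N_\ell .$$
Then $\sum_tG_t^2\sigma_t^2\le\Gamma^2$ by (4). By (8) and the monotonicity of $A_\ell$,
$$|\beta_i|\le\bar\beta_i:=\sum_tG_t\,1\{i\in B_t\}.$$

The $\bar\beta_i$ are independent and identically distributed. By (9),
$$\mathbf E\bar\beta_i=\sum_tG_t\pi_t\le\Gamma\nu,\qquad \operatorname{Var}\bar\beta_i\le\sum_tG_t^2\pi_t\le C\Gamma^2 .$$
Hence $\frac1n\sum_i|\beta_i|\le\Gamma\nu+o_P(1)$ and $\|\beta\|^2=O_P(n)$. The bound on $M$ follows from (10).

*Part 3.* By (8), (10) and (18), the quadratic remainders in (17) sum to $o_P(1)$. Thus
$$H(x)=H_0+y\langle u,w\rangle+o_P(1),\qquad w=\sum_i\beta_iy_iu_i .$$

With probability tending to one, the matrix with columns $x_i$ has operator norm at most $\sqrt n\Delta+3\sqrt p=O(\sqrt p)$, and every $\|x_i\|\ge\sqrt p/2$. Therefore $\|w\|^2=O_P(n)$. Since $u$ is independent of $w$, (10) gives
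$$\langle u-\bar u,w\rangle=O_P(\sqrt{n/p})=o_P(1).$$
Finally,
$$|\langle\bar u,w\rangle-M|\le\|\beta\|\Big(\sum_i\langle\bar u,u_i-\bar u\rangle^2\Big)^{1/2}=O_P(\sqrt{n/p})=o_P(1).\qquad∎$$

### A.4 Proof of Theorem 6

**Lower bound.** Take any sequence of runs with budget at most $\nu$. Draw $k$ test examples from each class, and denote them by $(x'_j,y'_j)$ for $j\le2k$.

Given the hidden layers of $U$ and the test inputs, the values $F(U;x'_j)$ are jointly Gaussian and centered. By (10), and by (11) with $\ell=L$ and $q=\mathbf 1$, their variances tend to $1$ and their covariances tend to $1-V$. By Lemma 10, the variables
$$X_j=F(W^T;x'_j)-H_0-y'_jM$$
therefore converge jointly in law to $\sqrt{1-V}\,Z_0+\sqrt V\,Z_j$, where the $Z_j$ are independent standard normals.

Let $\bar X$ be the average of the $X_j$. For each class, take the Kolmogorov distance between $\Phi$ and the empirical distribution of $(X_j-\bar X)/\sqrt V$. Let $\tau_k$ be the larger of the two distances. It is a bounded continuous function of $(X_j)$. The Glivenko–Cantelli theorem thus gives $\lim_{k\to\infty}\lim_{p\to\infty}\mathbf E\tau_k=0$.

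Put $v=\bar X+H_0+b$. The score of example $j$ is $X_j-\bar X+v+y'_jM$. The fraction of test examples misclassified is therefore at least
$$\frac12\Phi\Big(\frac{-v-M}{\sqrt V}\Big)+\frac12\Phi\Big(\frac{v-M}{\sqrt V}\Big)-\tau_k\ \ge\ \Phi\Big(-\frac{|M|}{\sqrt V}\Big)-\tau_k .$$
For $M\ge0$, the last inequality holds because the expression is smallest at $v=0$. For $M<0$, its first two terms sum to at least $1/2$.

Take expectations and apply part 2 of Lemma 10. Letting $p\to\infty$ and then $k\to\infty$ gives $\liminf\mathcal E^*\ge\Phi(-S\nu\lambda)$.

**Upper bound.** Fix a chain and $\nu'$, and run Algorithm 1. Here $\tilde q^{\,t}=q^t$, $\omega_{t,i,\ell_t}=y_i$, and
$$c^{T,t}_{\ell_t}=\sqrt{(q^t_{\ell_t})^2-(q^{t-1}_{\ell_t})^2}\,\big/\,\sigma_t .$$
Consequently
$$\beta_i=y_i\sum_tJ_t/\sigma_t=y_i\nu'\Gamma_0,\qquad M\to\Gamma_0\nu'\lambda .$$
Moreover, $H(x)=\sum_iy_i\Psi(\langle\hat x,\hat x_i\rangle)$ for a fixed function $\Psi$. In particular $H_0=\Psi(0)\sum_iy_i=O_P(\sqrt n)$.

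It remains to analyze $b$. For a training input, (8) gives
$$H(x_j)-H_0=y_j\Big(\Psi(1)-\Psi(0)+\Psi'(0)\sum_{i\ne j}\langle u_i,u_j\rangle\Big)+O\Big(\sum_{i\ne j}\langle u_i,u_j\rangle^2\Big).$$
By (10), the last term tends to zero in $L^1$. The mean of $\sum_{i\ne j}\langle u_i,u_j\rangle$ tends to $\lambda$. Its variance is at most
$$n^2\,\bar u^\top\!\operatorname{Cov}(u)\,\bar u+n\,\mathbf E\langle u,u'\rangle^2\to0 .$$
By part 1 of Lemma 10, there is thus a constant $M'$ such that
$$F(W^T;x_j)=F(U;x_j)+H_0+y_jM'+\epsilon_j,\qquad \frac1n\sum_j|\epsilon_j|=o_P(1). \tag{19}$$

Since $n^2m^{-1/6}\to0$, with probability tending to one (11) holds at $U'=U$ for all pairs among the training inputs and one test input. The $F(U;x_j)$ are conditionally Gaussian with bounded variances, so $\max_j|F(U;x_j)|=O_P(\sqrt{\log n})$.

With probability tending to one, the sum of the first three terms in (19) therefore lies in the clipping range for every $j$. Clipping is 1-Lipschitz, and the average label tends to zero. Hence
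$$b=-H_0-\frac1n\sum_jF(U;x_j)+o_P(1).$$

Write $\psi(x)=\phi(h_{L-1})/\sqrt m$, computed at the weights $U$. For a test example we obtain
$$y\big(F(W^T;x)+b\big)=M+y\,U_L\Big(\psi(x)-\frac1n\sum_j\psi(x_j)\Big)+o_P(1).$$
By (10) and (11), the squared norm of the vector in parentheses tends to $1-2(1-V)+(1-V)=V$. This vector and $y$ are independent of $U_L$. The error therefore tends to $\Phi(-\Gamma_0\nu'\lambda/\sqrt V)$. Letting $\Gamma_0\to\Gamma$ and $\nu'\to\nu$ proves (5).

**Without noise.** Start from standard Gaussian weights $U$. Add $\eta\sum_iy_i\nabla_LF(U;x_i)/\|\nabla_LF(U;x_i)\|$ to the last layer, where $\eta>0$ is a constant. Set $b$ as in step 3, omitting the noise.

The same calculation applies with $R=\eta n$, $\tilde q=\mathbf 1$ and $\beta_i=y_i\eta A_L(\mathbf 1)$. The error tends to $\Phi(-\eta\lambda A_L(\mathbf 1)/\sqrt V)$, which is arbitrarily small for large $\eta$. ∎

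### A.5 Proof of Theorem 7

In this subsection, constants and the relation $\asymp$ depend only on $\phi$ and $\alpha$.

**A general bound.** Let $\Lambda(q)=\partial_\rho K(q;0)$, so that $A_\ell=\partial\Lambda/\partial q_\ell$. Consider a step $q\to q'$ that raises only coordinate $\ell$. We have $q_\ell'^2-q_\ell^2\le2(q'_\ell-q_\ell)$. Convexity in that coordinate gives $(q'_\ell-q_\ell)A_\ell(q)\le\Lambda(q')-\Lambda(q)$. Summing over the steps and using (8),
$$\Gamma^2\le2\Lambda(\mathbf 1)\max_\ell\frac{A_\ell(\mathbf 1)}{N_\ell}\le2\Lambda(\mathbf 1). \tag{20}$$

Let $f(r)=(1-\alpha)r+\alpha\kappa(r)$, and let $f^k$ be its $k$-th iterate. Put
$$r_k=f^k(0),\qquad \delta_k=1-r_k,\qquad d_k=(f^k)'(0)=\prod_{i<k}f'(r_i).$$
Since $a\le\kappa'\le\chi$ on $[0,1]$,
$$V=1-\kappa(r_{L-1})\asymp\delta_{L-1},\qquad \Lambda(\mathbf 1)=\kappa'(r_{L-1})\,d_{L-1}\asymp d_{L-1}. \tag{21}$$

We also need the behavior of $\kappa''$ near 1. For $r\in(0,1)$, the quantity $\sqrt{\kappa''(r)}$ is a weighted $\ell^2$ seminorm of the Hermite coefficients of $\phi$. It is positive because $\phi$ is not affine. For $\phi_0$ this seminorm is bounded in $r$, while for ReLU its square is $1/(2\pi\sqrt{1-r^2})$. The triangle inequality gives
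$$\kappa''(r)\asymp(1-r)^{\gamma-1}\quad\text{as }r\to1, \tag{22}$$
where $\gamma=1/2$ if $c_0\ne0$, and $\gamma=1$ otherwise.

**Chaotic case.** The function $f$ is strictly convex on $[0,1]$, with $f(1)=1$ and $f'(1)>1$. It therefore has a fixed point $r_*\in[0,1)$ with $f'(r_*)<1$. Every $r_k$ is at most $r_*$. So $V$ is bounded below and $d_k\le f'(r_*)^k$. By (20) and (21), $S$ decays exponentially. Theorem 8, which is proved independently below, gives $S\ge a^L$.

**Ordered case.** Let $\bar\chi=f'(1)<1$. Then $\delta_k\le\bar\chi^k$. By (22), $\bar\chi-f'(r_k)\le C\sqrt{\delta_k}$, which is summable. Since every $f'(r_k)\geq f'(0)>0$, we get $d_k\asymp\bar\chi^k$.

Use the chain that raises only $q_0$, from 0 to 1. The function $\Lambda$ is linear in $q_0$, so $A_0=\Lambda(\mathbf 1)$ along this chain. Also $N_0=\chi\bar\chi^{L-1}$. Therefore
$$S^2\ge\frac{\Lambda(\mathbf 1)^2}{N_0V}\ge c>0 .$$
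On the other hand, $\Lambda(\mathbf 1)\le K(\mathbf 1;1)-K(\mathbf 1;0)=V$. So (20) gives $S^2\le2$.

**Critical case.** Here $N_\ell=\alpha_\ell$. Also $r_1>0$, since $\kappa(0)=0$ and $\chi=1$ would force $\phi$ to be linear.

Integrating (22) twice gives $f(r)-r\asymp(1-r)^{1+\gamma}$. Thus $\delta_k-\delta_{k+1}\asymp\delta_k^{1+\gamma}$. Since $\delta_{k+1}\ge f'(0)\delta_k$, the increments of $\delta_k^{-\gamma}$ are bounded above and below by positive constants. Convexity of $f^k$ on $[0,r_1]$ gives
$$r_1d_k\le r_{k+1}-r_k\le r_1d_{k+1}/f'(0)\le r_1d_k/f'(0).$$
It follows that, for $k\ge1$,
$$\delta_k\asymp k^{-1/\gamma},\qquad d_k\asymp r_{k+1}-r_k\asymp k^{-1-1/\gamma},\qquad \kappa''(r_k)\,d_k\asymp k^{-2}. \tag{23}$$
In particular, $\Lambda(\mathbf 1)/V\asymp1/L$.

Let $P_j=\kappa\circ f^j$. Apply the chain rule to $P_j$, and then differentiate $\log P_j'$. For $i\ge1$, (23) gives
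$$P_j'(r_i)\asymp\frac{d_{i+j}}{d_i},\qquad P_j''(r_i)\asymp\frac{d_{i+j}}{d_i^2}\sum_{k=i}^{i+j}k^{-2}. \tag{24}$$

Take $1\le\ell<L$, and let all coordinates of $q$ except $q_\ell$ equal 1. Put $j=L-1-\ell$ and $r=r_\ell-\alpha(1-q_\ell)\kappa(r_{\ell-1})$. Then
$$\Lambda(q)=P_j'(r)\big(1-\alpha+\alpha q_\ell\kappa'(r_{\ell-1})\big)\,d_{\ell-1}.$$
Differentiating in $q_\ell$,
$$A_\ell(q)=\alpha d_{\ell-1}\Big[P_j'(r)\kappa'(r_{\ell-1})+P_j''(r)\,\kappa(r_{\ell-1})\big(1-\alpha+\alpha q_\ell\kappa'(r_{\ell-1})\big)\Big]. \tag{25}$$

For the upper bound, set $q_\ell=1$. By (23)–(25),
$$A_\ell(\mathbf 1)\le C\Big(d_L+\frac{d_L}{\ell\,d_\ell}\Big)\le\frac CL .$$
The two remaining layers satisfy $A_0(\mathbf 1)=A_L(\mathbf 1)=\Lambda(\mathbf 1)\le C/L$. Now (20) gives $S^2\le C/L^2$.

For the lower bound, take $\ell=\lfloor L/2\rfloor$ and $i=\lfloor L/4\rfloor$. Choose $q_\ell$ so that $r=r_i$. By (23),
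$$1-q_\ell\asymp r_\ell-r_i\asymp L^{-1/\gamma}\asymp V,$$
so $q_\ell\in(1/2,1)$ for large $L$. The numbers $d_{\ell-1}$, $d_i$ and $d_{i+j}$ are all comparable to $d_L$. The sum in (24) is comparable to $1/L$. Hence (25) gives $A_\ell(q)\ge c/L$. The one-step chain from $q$ to $\mathbf 1$ now yields
$$S^2\ge\frac{(1-q_\ell^2)A_\ell(q)^2}{\alpha V}\ge\frac{c'}{L^2}.\qquad∎$$

For Remark 5, note that $A_L$ does not depend on $q_L$. The best chain that raises only $q_L$ therefore has efficiency $\Lambda(\mathbf 1)/\sqrt V\asymp L^{-1-1/(2\gamma)}$. For ReLU this is $L^{-2}$.

### A.6 Proof of Theorem 8

Keep the notation $\Lambda(q)=\partial_\rho K(q;0)$. Consider the chain that raises only $q_L$, from 0 to 1. Along it, $A_L=\Lambda(\mathbf 1)$ and $N_L=1$. Since $V\le1$ and $\kappa'\ge a$ on $[0,1]$,
$$S\ge\Lambda(\mathbf 1)\ge\prod_{\ell=1}^L(1-\alpha_\ell+\alpha_\ell a).$$
The weighted arithmetic–geometric mean inequality gives $1-\alpha_\ell+\alpha_\ell a\ge a^{\alpha_\ell}$. This proves (6).

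Now suppose $\mathbf E\phi(Z)=0$. Then $\kappa(0)=0$, so $V=1$ and $\chi\ge1$. By (7), $N_\ell\ge\alpha_\ell$. Moreover,
$$\Lambda(q)=q_0\prod_{\ell=1}^Lf_\ell(q_\ell),\qquad f_\ell(v)=1-\alpha_\ell+\alpha_\ell av\ \ge\ av\quad(0\le v\le1).$$

Consider a step that raises only coordinate $\ell\ge1$, from $v$ to $v'$. Let $\Pi$ be the product of the other factors of $\Lambda$. The step contributes at most
$$\Pi^2\alpha_\ell a^2(v'^2-v^2)\le\Pi^2\alpha_\ell a(v'-v)\big(f_\ell(v)+f_\ell(v')\big)=\Pi^2\big(f_\ell(v')^2-f_\ell(v)^2\big)$$
to (4). The right side is the increase in $\Lambda^2$.

A step in coordinate 0 also contributes at most the increase in $\Lambda^2$, because $N_0\ge1$. The sum telescopes, so
$$S=\Gamma\le\Lambda(\mathbf 1)=\prod_{\ell=1}^L\big(1-(1-a)\alpha_\ell\big).\qquad∎$$
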